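# Isolated Zeros of Pseudo-Regular Equations without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** By a theorem of Fusek, a zero of a locally Lipschitz function $f:\mathbb R^n\to\mathbb R^n$ is isolated if $f$ is pseudo-regular (metrically regular) and directionally differentiable there. Klatte and Kummer use this fact in their analysis of generalized Newton methods. We study how far it extends to continuous pseudo-regular functions, reading directional derivatives as semiderivatives.

In every dimension, the zero is isolated if $f$ is semidifferentiable near it outside countably many compact totally disconnected sets. The zero itself may be exceptional. For every $n\ge3$, this fails for one-dimensional exceptional sets. We construct a continuous function that is pseudo-regular at a nonisolated zero and is $C^\infty$, with Jacobian arbitrarily close to the identity, outside a compact null set of topological dimension one. Semidifferentiability at the zero alone is sufficient if and only if $n\le3$.

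As an application, Newton's method converges locally superlinearly for continuous pseudo-regular functions that are semidifferentiable off the zero and satisfy the approximation condition (CA)\*.

**Keywords** Pseudo-regularity · upper regularity · non-Lipschitz equation · semiderivative · exceptional set · generalized Newton method

**Mathematics Subject Classification** 49J53 · 49J52 · 54C10 · 65H10

## 1 Introduction

Pseudo-regularity is a standard hypothesis in the local analysis of an equation

$$f(x)=0,\qquad f:\mathbb R^n\to\mathbb R^n. \tag{1.1}$$

It ensures that *some* solution of a perturbed equation obeys a Lipschitz estimate. An algorithm needs the estimate for *all* nearby solutions, and this amounts to the zero being isolated. Fusek [5] closed the gap for locally Lipschitz, directionally differentiable functions. Klatte and Kummer [9, Thms. 1 and 8(iv)] use his theorem to compare pseudo-regularity with upper regularity and to verify their injectivity condition (CI) for Newton's method. In [9, sect. 7] they turn to continuous non-Lipschitz equations, where the theorem is no longer available.

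We ask how much differentiability is needed when $f$ is only continuous and pseudo-regular at a zero $\bar x$. There are two answers.

**(A) Derivatives around the zero.** The zero is isolated if $f$ is semidifferentiable near $\bar x$ outside a countable union of compact sets of topological dimension zero (Prop. 1). For every $n\ge3$, a compact exceptional set of dimension one and measure zero can destroy the conclusion, even if $f$ is smooth elsewhere and $Df$ is nearly the identity (Prop. 3).

**(B) A derivative at the zero only.** Semidifferentiability at $\bar x$ is sufficient for $n\le3$ (Prop. 2) and insufficient for every $n\ge4$ (Prop. 4).

Apart from [5], the closest result is due to Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1, sect. 4]. They showed that continuous, globally pseudo-regular maps of the plane have discrete fibers. Church and Hemmingsen [3] obtained finiteness of fibers for light open maps from a dimension bound on the *image* of the branch set. In (A), nothing is assumed about the image of the exceptional set. Open maps that raise dimension go back to Kolmogorov [10]. Wilson [15,16] constructed open maps from the one-dimensional universal curve onto cubes, and non-discrete light open maps on manifolds of dimension at least three. These are the topological models for our examples, but they provide neither a linear openness estimate nor derivatives.

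As in [9], statements called "Theorem" are quoted from the literature. Section 2 collects them. Section 3 contains the positive results and the application to Newton's method. In section 4 we develop an approximation scheme, which yields both counterexamples in section 5.

Finally, two limits of scope should be noted. For non-Lipschitz functions, semidifferentiability is stronger than the existence of derivatives along rays, and our positive results use the stronger notion. Also, we do not address the question from [1] whether Lipschitz continuity without directional derivatives suffices for $n\ge3$.

## 2 Pre-Requisites

### 2.1 Regularity and semiderivatives

We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm. A function $f$ is *pseudo-regular* at $(\bar x,f(\bar x))$ with rank $L$ if there are open neighborhoods $U\ni\bar x$ and $V\ni f(\bar x)$ such that

$$\forall x\in U\cap f^{-1}(V)\ \ \forall y\in V\ \ \exists x':\quad f(x')=y,\quad \|x'-x\|\le L\|y-f(x)\|. \tag{2.1}$$

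It is *semidifferentiable* at $x$ if $f(x+u)=f(x)+h(u)+o(u)$ with a continuous, positively homogeneous function $h=f'(x;\cdot)$. For locally Lipschitz $f$, this is ordinary directional differentiability.

**Theorem 1** [5], [9, Thm. 1] *Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and pseudo-regular at $(\bar x,0)$. Directional differentiability at $\bar x$ implies that the zero $\bar x$ is isolated. Directional differentiability near $\bar x$ implies $\|f'(x;u)\|\ge c\|u\|$ for some $c>0$, all $u$ and all $x$ near $\bar x$.*

Let $f$ be continuous and satisfy (2.1). Then $f$ is an open map on $\Omega=U\cap f^{-1}(V)$. We record two further consequences for $x\in\Omega$.

First, if $x$ is isolated in its fiber $f^{-1}(f(x))$, then

$$\|x'-x\|\le L\|f(x')-f(x)\|\qquad\text{for } x' \text{ near } x. \tag{2.2}$$

Indeed, (2.1) gives a point of that fiber within the stated distance of $x'$, and this point must be $x$. Together with local solvability, (2.2) is *upper regularity* in the sense of [9].

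Second, if $h=f'(x;\cdot)$ is a semiderivative, then

$$\operatorname{dist}(u,h^{-1}(v))\le L\|v-h(u)\|\qquad\forall u,v. \tag{2.3}$$

To see this, apply (2.1) to the functions $u\mapsto t^{-1}[f(x+tu)-f(x)]$. They converge to $h$ locally uniformly as $t\downarrow0$, so a cluster point of the resulting solutions has the required properties.

### 2.2 Some known topological tools

The first tool follows because the local degree of a discrete open map is nonzero and has locally constant sign.

**Theorem 2** (Chernavskii, Väisälä [2,14]; see [13, §I.4]) *Let $G\subset\mathbb R^n$ be open, $n\ge2$, and let $f:G\to\mathbb R^n$ be continuous and open with discrete fibers. There is a function $\mu:G\to\{1,2,\dots\}$ such that each $x\in G$ has arbitrarily small open neighborhoods $N$ with*

$$\sum_{x'\in N\cap f^{-1}(y)}\mu(x')=\mu(x)\qquad\text{for } y \text{ near } f(x).$$

We call $\mu(x)$ the *weight* of $x$. A *triod* is a union of three arcs that meet only in one common endpoint.

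**Theorem 3** (Moore [12]) *Every family of pairwise disjoint triods in the plane is countable.*

**Theorem 4** (Holonomic approximation [4, Thm. 3.1.1], for the formal 1-jet $(u,0)$) *Let $\Sigma\subset\mathbb R^n$ be a compact polyhedron of dimension less than $n$, let $u:\mathbb R^n\to\mathbb R^n$ be continuous, and let $w>0$. There are a diffeomorphism $H$ of $\mathbb R^n$ with $\|H-\mathrm{id}\|<w$ and a $C^\infty$ function $v$ on a neighborhood of $H(\Sigma)$ such that $\|v-u\|<w$ and $\|Dv\|<w$ there.*

We also need the following facts from dimension theory [7].

- A locally compact, totally disconnected subset of $\mathbb R^n$ has a base of compact, relatively open sets.
- A subset of a countable union of compact totally disconnected sets has dimension at most zero. Removing it does not disconnect an open ball of $\mathbb R^n$, $n\ge2$.
- A compact set has dimension at most one if it has open covers of arbitrarily small mesh in which no point belongs to three members.

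## 3 Sufficient Conditions for Isolated Zeros

### 3.1 Derivatives outside a zero-dimensional set

**Proposition 1** *Let $f:\mathbb R^n\to\mathbb R^n$ be continuous and pseudo-regular at $(\bar x,0)$ with rank $L$. Suppose that $f$ is semidifferentiable at all points near $\bar x$ outside $\bigcup_{i\in\mathbb N} Z_i$, where each $Z_i$ is compact and totally disconnected. Then every $x$ near $\bar x$ is isolated in its fiber and satisfies (2.2). In particular, $f$ is upper regular at $(\bar x,0)$, and*

$$\|f'(x;u)\|\ge L^{-1}\|u\|\qquad\forall u \tag{3.1}$$

*holds at every point of semidifferentiability near $\bar x$.*

*Proof* A continuous open function on an interval is strictly monotone, so let $n\ge2$. Choose $\Omega$ as in §2.1, small enough for the differentiability hypothesis. Let $S$ be the set of points of $\Omega$ that are not isolated in their fibers, and put $E=\Omega\cap\operatorname{cl}S$. Thm. 2 applies on $\Omega\setminus E$. We have to show that $S=\emptyset$.

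*Step 1. Let the closed ball $K$ with center $x_0$ and radius $2r$ lie in $\Omega$. If some open ray $y(t)=f(x_0)+te$, $t>0$, $\|e\|=1$, misses $f(E\cap K)$, then $x_0\notin S$.*

For $0<t\le r/L$, let $\nu(t)$ be the total weight of the solutions of

$$f(x)=y(t),\qquad \|x-x_0\|\le r+Lt.$$

They form a compact discrete set $\{x_1,\dots,x_p\}$, so $\nu(t)$ is finite. Take disjoint neighborhoods $N_i\ni x_i$ from Thm. 2 on which (2.2) holds at $x_i$. For $t'$ near $t$, the solutions of $f(x)=y(t')$ in $N_i$ have total weight $\mu(x_i)$ and lie within $L|t'-t|$ of $x_i$.

If $t'>t$, all of them are counted in $\nu(t')$, whence $\nu(t')\ge\nu(t)$. If $t'<t$, compactness shows that all points counted in $\nu(t')$ lie in $\bigcup N_i$, whence $\nu(t')\le\nu(t)$. As this holds near each $t$, the function $\nu$ is nondecreasing and bounded by $\nu(r/L)$. On the other hand, $x_0\in S$ and openness of $f$ would give $\nu(t)\to\infty$ as $t\downarrow0$.

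*Step 2. No nonempty set $E\cap G$, with $G\subset\Omega$ open, is totally disconnected.*

Suppose otherwise. After shrinking $G$, the set $E_0=E\cap G$ is nonempty and compact. Let $x_0$ maximize the first component of $f$ on $E_0$. The fiber of $x_0$ is totally disconnected in $G$, because its points outside $E_0$ are isolated. Hence $x_0$ has a bounded open neighborhood $D$ with $\operatorname{cl}D\subset G$ and $f(x_0)\notin f(\partial D)$.

Let $W$ be an open ball around $f(x_0)$ that misses $f(\partial D)$. By the choice of $x_0$, the open set $W\setminus f(E_0\cap\operatorname{cl}D)$ is nonempty. Let $O$ be one of its components. By Thm. 2 and compactness, the total weight of $D\cap f^{-1}(y)$ is finite and locally constant on $O$. So it equals a constant $p$. Openness of $f$ now gives

$$\#\big(D\cap f^{-1}(y)\big)\le p\qquad\forall y\in W\cap\operatorname{cl}O. \tag{3.2}$$

Next we use a classical decomposition for open maps. The sets

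$$T_k=\{x\in\Omega\mid f(x')\ne f(x)\ \text{ whenever } x'\in\Omega,\ 0<\|x'-x\|<1/k\}$$

cover $\Omega\setminus S$. They are closed in $\Omega$ since $f$ is continuous and open. Each $y\in W\cap\partial O$ has a preimage in $E_0\cap D$, and by (3.2) this preimage belongs to some $T_k$. Each $E_0\cap T_k$ is a finite union of compact sets of diameter less than $1/k$, and $f$ maps these homeomorphically onto their images.

Thus $W\cap\partial O$ is covered by countably many compact totally disconnected sets, and it does not disconnect $W$. It follows that $W\subset\operatorname{cl}O$. By (3.2), the neighborhood $D\cap f^{-1}(W)$ of $x_0$ misses $S$. This contradicts $x_0\in E$.

*Step 3. Tolerances for the derivatives.*

This step and the next follow the usual stratification by directions of linearity; compare [11] for Lipschitz functions. Let $\mathcal H$ be the set of semiderivatives of $f$ at points of $\Omega$. It is a separable metric space under the supremum norm on the unit sphere. For $h\in\mathcal H$, the set

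$$V_h=\{u\mid h(u+v)=h(u)+h(v)\ \ \forall v\}$$

is a subspace on which $h$ is linear. We define $\varepsilon(h)>0$ in two cases.

(a) If $h$ vanishes only at the origin, put $\varepsilon(h)=\frac12\min_{\|u\|=1}\|h(u)\|$.

(b) Otherwise $\dim V_h\le n-2$. Indeed, if $V_h$ contained a hyperplane, $h$ would be linear on the two closed half-spaces. Both pieces would be nonsingular by (2.3), and we would be in case (a). By compactness, there are now a finite set $P_h\subset\mathbb R^n$ and $\varepsilon(h)>0$ such that every unit vector $u$ with $\operatorname{dist}(u,V_h)\ge\frac12$ satisfies

$$\|h(u+v)-h(u)-h(v)\|>2\varepsilon(h)(1+\|v\|)\qquad\text{for some } v\in P_h. \tag{3.3}$$

*Step 4. Conclusion.*

Assume $S\neq\emptyset$. Countably many open balls with centers $h_j\in\mathcal H$ and radii $\varepsilon(h_j)/2$ cover $\mathcal H$. Let $E_{jk}$ consist of all $x\in E$ with

$$\|f(z)-f(x)-h_j(z-x)\|\le\varepsilon(h_j)\|z-x\|\qquad\forall z\in\Omega,\ \|z-x\|<1/k. \tag{3.4}$$

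The relatively closed sets $E_{jk}$ and $E\cap Z_i$ cover the locally compact space $E$. By Baire's theorem, one of them contains a nonempty set $E\cap G$ with $G\subset\Omega$ open. By Step 2, it is some $E_{jk}$. Write $h=h_j$ and choose $x_0\in S\cap G$.

In case (a), (3.4) shows that $x_0$ is isolated in its fiber, a contradiction.

In case (b), let $K\subset G$ be a small closed ball around $x_0$. Consider distinct points $x$ and $x'=x+tu$ of $E\cap K$, with $t>0$ and $\|u\|=1$. For $v\in P_h$, apply (3.4) to the pairs $(x,x')$, $(x,x'+tv)$ and $(x',x'+tv)$. This gives

$$\|h(u+v)-h(u)-h(v)\|\le2\varepsilon(h)(1+\|v\|).$$

By (3.3), $\operatorname{dist}(u,V_h)<\frac12$. So the orthogonal projection onto $V_h$, restricted to $E\cap K$, has a Lipschitz inverse. By (3.4), $f$ is Lipschitz on $E\cap K$. Hence $f(E\cap K)$ is a Lipschitz image of a subset of $\mathbb R^{n-2}$. The union of all rays from $f(x_0)$ through this set has measure zero. Some ray therefore meets the hypothesis of Step 1, and again $x_0\notin S$.

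Thus $S=\emptyset$. The remaining assertions follow from (2.2). ∎

*An application to Newton's method*

Inequality (3.1) is condition (CI) of [9] for the iteration

$$f(x_k)+f'(x_k;x_{k+1}-x_k)=0. \tag{3.5}$$

The approximation condition (CA)\* of [9] reads

$$\|f(x)+f'(x;\bar x-x)\|\le\omega(\|x-\bar x\|)\,\|x-\bar x\|\qquad\text{for } x\ne\bar x \text{ near }\bar x, \tag{3.6}$$

where $\omega$ is nondecreasing and $\omega(r)\to0$ as $r\downarrow0$.

**Corollary 1** *Let $f:\mathbb R^n\to\mathbb R^n$ be continuous, pseudo-regular at $(\bar x,0)$ with rank $L$, and semidifferentiable at all $x\ne\bar x$ near $\bar x$. Suppose (3.6). Then, for $x_k\ne\bar x$ near $\bar x$, equation (3.5) is solvable and all its solutions satisfy*

$$\|x_{k+1}-\bar x\|\le L\,\omega(2\|x_k-\bar x\|)\,\|x_k-\bar x\|.$$

*Proof* Let $\bar x=0$, $x=x_k$ and $h=f'(x;\cdot)$. Solvability follows from (2.3). For $z$ near $x$, the continuous function $s\mapsto f((1-s)z)/(1-s)$ has a right derivative on $[0,1)$. By (3.6), its norm is at most $\omega(\|z\|)\|z\|/(1-s)$. The mean-value inequality gives

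$$\|f((1-t)z)-(1-t)f(z)\|\le t\,\omega(\|z\|)\|z\|,\qquad 0<t<1.$$

Put $z=x+tx'$ with arbitrary $x'$, divide by $t$ and let $t\downarrow0$. Then

$$\|f(x)+h(x'-x)-h(x')\|\le\omega(2\|x\|)\|x\|.$$

For $x'=x_{k+1}$, the first two terms cancel, and (3.1) completes the proof. ∎

The last display is condition (CA). For Lipschitz $f$, its equivalence with (CA)\* is [8, Thm. 10.8]. Compared with [6, Thm. 3.3 and Prop. 4.4], the corollary assumes semiderivatives off the zero, but neither injectivity of $f$ nor bounded difference quotients at $\bar x$. It covers the non-Lipschitz Example 8 of [9].

### 3.2 A derivative at the zero only

**Proposition 2** *Let $n\le3$. If $f:\mathbb R^n\to\mathbb R^n$ is continuous, pseudo-regular at $(\bar x,0)$ and semidifferentiable at $\bar x$, then the zero $\bar x$ is isolated.*

*Proof* It suffices to show that $h=f'(\bar x;\cdot)$ vanishes only at the origin. By appending identity components, we may assume $n=3$ and retain (2.3) with some $L$. Suppose, after a rotation, that $h(0,0,1)=0$. Define $g:\mathbb R^2\to\mathbb R^3$ by $g(z)=h(z,1)$.

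Let $\|z\|\le1$, $\|y\|\le1/(4L)$ and $r:=\|y-g(z)\|\le1/(2L)$. By (2.3), some $(\xi,t)$ within $Lr$ of $(z,1)$ satisfies $h(\xi,t)=y$. For $z'=\xi/t$ we obtain

$$\|z'-z\|\le4Lr,\qquad \|g(z')-y\|=\|y\|\,|t^{-1}-1|\le r/2.$$

If $z$ and $y$ are near the origin, this step can be repeated indefinitely. The iterates converge to a solution of $g=y$ within $8Lr$ of $z$. So $g$ is pseudo-regular at $(0,0)$.

For $z$ near $0$, every short segment starting at $g(z)$ can now be lifted, as in [1, sect. 4]. Subdivide the segment, apply (2.1) from each division point to the next, and pass to the limit by the Arzelà–Ascoli theorem. The result is an arc from $z$ that $g$ maps bijectively onto the segment.

Let $T\subset\mathbb R^2$ be a triod of three short segments issuing from $0$. For each small $s$, lift the arms of $T\times\{s\}$ from a common point near $0$. The lifts are uncountably many disjoint triods in the plane, contrary to Thm. 3. ∎

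## 4 Approximate Lifting and Its Refinement

Throughout this section, $n\ge3$ and $Q=[-1,1]^m$. We write $|\cdot|$ for the maximum norm of $\mathbb R^m$. Distances and lengths $\ell(\gamma)$ in $\mathbb R^n$ refer to the sum norm, so a segment and a monotone staircase with the same ends have equal length. A *path* is a polygonal path, possibly constant. For open $\Omega$, let $d(x,x')$ be the infimum of the lengths of paths from $x$ to $x'$ in $\Omega$.

**Definition 1** Let $L\ge1$ and $\varepsilon>0$. Let $\Omega\subset\mathbb R^n$ be a nonempty finite union of open Euclidean balls, and let $g:\mathbb R^n\to\mathbb R^m$ be continuous with $g(\operatorname{cl}\Omega)\subset\operatorname{int}Q$. The pair $(\Omega,g)$ has *property* $P(L,\varepsilon)$ if, for all $x\in\Omega$ and $y\in Q$, there is a path $\gamma$ in $\Omega$ from $x$ to some $x'$ such that

$$\ell(\gamma)\le L(|y-g(x)|+\varepsilon),\qquad |g-y|\le|g(x)-y|+\varepsilon\ \text{ on }\gamma,\qquad |g(x')-y|\le\varepsilon. \tag{4.1}$$

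### 4.1 Improving the accuracy

We first enlarge $g$ to a multifunction that satisfies an exact regularity estimate. Then we approximate this multifunction by a new function.

**Lemma 1** *Let $(\Omega,g)$ have property $P(L,\varepsilon)$, let $\rho\ge4\varepsilon$, and put $L'=L(\rho+2\varepsilon)/(\rho-2\varepsilon)$. There is a multifunction $F:\Omega\rightrightarrows Q$ such that:*

*(F1) $F(x)$ contains $g(x)$, is star-shaped with respect to $g(x)$, and lies in $g(x)+3\rho Q$.*

*(F2) For $y\in F(x)$ and $y'\in Q$, there is some $x'\in\Omega$ with $y'\in F(x')$ and $d(x,x')\le L'|y'-y|$.*

*Proof* Call $(\gamma,b)$ a *plan at $x$* if $\gamma$ is a path in $\Omega$ from $x$ to some $x_1$ and

$$0\le b\le\rho,\qquad \ell(\gamma)\le L'b,\qquad |g-g(x_1)|\le\rho\ \text{ on }\gamma.$$

The plan *carries* $y\in Q$ if $|y-g(x_1)|\le2\rho-b$. Let $F(x)$ consist of all values carried by plans at $x$. Each plan carries a convex set that contains $g(x)$ and lies in $g(x)+3\rho Q$. This gives (F1).

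For (F2), move $y$ along the segment to $y'$. Suppose that $(\gamma,b)$ carries the current value and that this value moves by $s\le b$. Advance along $\gamma$ by $\min\{L's,\ell(\gamma)\}$ and replace $b$ by $b-s$. The rest of $\gamma$ gives a plan that carries the new value.

When $b$ reaches $0$, the path is constant, so the current point and value satisfy $|y-g(x)|\le2\rho$. We claim that $y$ is then carried by a plan at $x$ with $b=\rho/2-\varepsilon$.

If $|y-g(x)|\le\rho$, take the constant path. Otherwise apply (4.1) to the point of the segment $[g(x),y]$ at distance $\rho/2$ from $g(x)$. The resulting path, with end $x_1$, satisfies

$$\ell(\gamma)\le L(\rho/2+\varepsilon)=L'b,\qquad |g-g(x_1)|\le\rho/2+2\varepsilon\le\rho\ \text{ on }\gamma,\qquad |y-g(x_1)|\le2\rho-b.$$

This proves the claim. After finitely many renewals the value reaches $y'$, and the length traveled is at most $L'|y'-y|$. ∎

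**Lemma 2** *Under the hypotheses of Lemma 1, let $\varepsilon'>0$. There is a function $\tilde g$ such that $(\Omega,\tilde g)$ has property $P(L',\varepsilon')$, $|\tilde g-g|\le4\rho$, and $\tilde g=g$ outside a compact subset of $\Omega$.*

*Proof* Let $\sigma\in(0,1)$. Below, $C$ denotes constants depending only on $n$ and $L'$. Choose $a\in(0,\sigma)$ such that $g$ varies by at most $\sigma$ over distances up to $10L'a$ in $\operatorname{cl}\Omega$.

*Step 1. A graph that represents $F$.*

Choose finite sets $N\subset\Omega$ and $Y\subset\operatorname{int}Q$ such that $d(x,N)<a^2$ on $\Omega$ and $\operatorname{dist}(y,Y)<a^2$ on $Q$. The set $N$ exists because $\Omega$ is a finite union of balls.

A pair $(z,q)\in N\times Y$ *represents* $(x,y)\in\operatorname{gph}F$ if $d(x,z)<a^2$ and $|y-q|<a^2$. Our vertices are the pairs that represent some point of $\operatorname{gph}F$. Distinct vertices $(z,q)$ and $(z',q')$ are adjacent if

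$$d(z,z')\le3L'a\qquad\text{and}\qquad|q-q'|\le3a.$$

Place the vertices at distinct points of $\Omega$, with $(z,q)$ at $d$-distance less than $a^2$ from $z$. Realize each edge by a path in $\Omega$ of length less than $d(z,z')+3a^2$. Since $n\ge3$, general position makes these paths simple and disjoint except at common ends. Let $\Gamma$ be the resulting embedded graph.

Define $c=q$ at the vertex $(z,q)$ and interpolate affinely in arc length along the edges. Extend $c$ to a continuous function $\mathbb R^n\to\operatorname{conv}Y$. Choose $r\in(0,a^2)$ so small that $T=\{x\mid\operatorname{dist}(x,\Gamma)\le r\}$ lies in $\Omega$ and $c$ varies by at most $\sigma$ over distances up to $r$ in $T$. Put

$$\chi(x)=\max\{0,\,1-\operatorname{dist}(x,\Gamma)/r\},\qquad \Phi(x,\tau)=g(x)+\tau\chi(x)\,(c(x)-g(x)),\quad 0\le\tau\le1.$$

*Step 2. Lifting with the help of the parameter $\tau$.*

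We claim that, for all $(x,\tau_0)\in T\times[0,1]$ and $y\in Q$, there is a curve $(\xi,\tau)$ in $T\times[0,1]$ starting at $(x,\tau_0)$ such that:

- $\ell(\xi)\le L'|y-\Phi(x,\tau_0)|+C\sigma$, and the total variation of $\tau$ is at most $2$;
- $\Phi(\xi,\tau)$ stays within $C\sigma$ of the segment $[\Phi(x,\tau_0),y]$ and ends within $\sigma$ of $y$.

The curve has three parts. Put $t=\tau_0\chi(x)$.

(i) Move straight to a nearest point of $\Gamma$, decreasing $\tau$ so that $\tau\chi=t$. If $t=0$, first lower $\tau$ to $0$, which does not change $\Phi$. Then move along an edge to a vertex $(z,q)$, with $\tau=t$.

Let this vertex represent $(\hat x,\hat y)$. During the motion, $\xi$ stays within $3L'a+6a^2\le10L'a$ of $\hat x$. Hence

$$|g(\xi)-g(\hat x)|\le\sigma,\qquad |c(\xi)-\hat y|\le\sigma+3a+a^2\le5\sigma. \tag{4.2}$$

So $\Phi$ stays within $5\sigma$ of $y_0:=g(\hat x)+t(\hat y-g(\hat x))$.

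(ii) Let $s$ decrease from $1$ to $t$. By (F1), the points $y(s)=g(\hat x)+s(\hat y-g(\hat x))$ belong to $F(\hat x)$. Divide their segment into at most $3/a$ pieces of length at most $a$. Represent the corresponding points of $\operatorname{gph}F$ by vertices with the same $z$, beginning with $(z,q)$.

Consecutive vertices coincide or are joined by an edge shorter than $3a^2$. Traverse these edges so that $|c(\xi)-y(s)|\le a^2$, and put $\tau=t/s$. If $t=0$, keep $\tau=0$ and raise it to $1$ at the end. Since

$$g(\hat x)+\tau\,(y(s)-g(\hat x))=y_0,$$

$\Phi$ stays within $\sigma$ of $y_0$. This part of $\xi$ has length at most $9a$. It ends with $\tau=1$ at a vertex representing $(\hat x,y_0)$.

(iii) Divide $[y_0,y]$ by points $y_0,\dots,y_p=y$ into $p\le3/a$ pieces of length at most $a$. Starting from $x_0=\hat x$, (F2) gives points $x_i$ with $y_i\in F(x_i)$ and $d(x_i,x_{i+1})\le L'|y_{i+1}-y_i|$. Vertices representing consecutive pairs $(x_i,y_i)$ coincide or are adjacent. Follow their edges with $\tau=1$. The length is at most $L'|y-y_0|+5a^2p$. The value $\Phi=c$ stays within $a^2$ of $[y_0,y]$ and ends within $a^2$ of $y$.

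This proves the claim. By (4.2) and (F1), also $|c-g|\le3\rho+6\sigma$ on $T$.

*Step 3. Elimination of the parameter.*

Put $\pi(s)=\operatorname{dist}(s,2\mathbb Z)\in[0,1]$ and, for large $\lambda$,

$$\theta(x)=\operatorname{median}\{\pi(\lambda x_1),\pi(\lambda x_2),\pi(\lambda x_3)\},\qquad \tilde g(x)=\Phi(x,\theta(x)).$$

Consider the lattices $\Lambda_\tau=\lambda^{-1}((\tau,\dots,\tau)+2\mathbb Z^n)$ for $\tau\in[0,1]$. They have three properties.

(a) The level set $\{\theta=\tau\}$ contains every axis-parallel line through a point of $\Lambda_\tau$, because two arguments of the median equal $\tau$ on such a line. So any two points of $\Lambda_\tau$ are joined in this level set by a staircase whose length is their distance.

(b) Each point of $\{\theta=\tau\}$ is joined to $\Lambda_\tau$ within the level set by a path of length at most $(n+2)/\lambda$. First move the smallest and the largest argument of the median monotonically to $\tau$. Then adjust the coordinates one at a time.

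(c) From each point of $\Lambda_\tau$, a diagonal segment of length at most $n/\lambda$ leads to $\Lambda_{\tau'}$. Along it, $\theta$ runs from $\tau$ to $\tau'$.

Choose $\kappa>0$ such that the $2\kappa$-neighborhood of $T$ lies in $\Omega$, and such that $\Phi$ varies by at most $\sigma$ on $\operatorname{cl}\Omega\times[0,1]$ when both arguments change by at most $2\kappa$. Each curve from Step 2 splits into at most $J$ pieces on which the length of $\xi$ and the variation of $\tau$ are at most $\kappa$. The number $J$ is independent of the curve and of $\lambda$.

Given $x\in T$ and $y\in Q$, take the curve starting at $(x,\theta(x))$, with division points $(\xi_i,\tau_i)$. Enter $\Lambda_{\tau_0}$ by (b). For each $i$, use (a) to reach a point of $\Lambda_{\tau_i}$ nearest to $\xi_{i+1}$, and then use (c) to pass to $\Lambda_{\tau_{i+1}}$.

The resulting path has length at most $\ell(\xi)+CJ/\lambda$. For large $\lambda$, its $i$th part lies within $2\kappa$ of $\xi_i$, and $\tilde g$ differs there from $\Phi(\xi_i,\tau_i)$ by at most $\sigma$. Thus it satisfies (4.1) for $\tilde g$, with constants $L'$ and $C\sigma$.

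If $x\in\Omega\setminus T$, follow a path shorter than $2a^2$ towards a vertex representing $(x,g(x))$, and stop at the first point of $T$. Up to there, $\tilde g=g$ varies by at most $\sigma$. Then continue as before.

Finally, $\tilde g=g$ outside $T$, $|\tilde g-g|\le3\rho+6\sigma$, and $\tilde g(\operatorname{cl}\Omega)\subset\operatorname{int}Q$ by convexity. Choosing $\sigma$ small completes the proof. ∎

### 4.2 Enlarging the region of smoothness

Now let $m=n+1$ and write $g=(f,\varphi)$ with $f:\mathbb R^n\to\mathbb R^n$. We call $f$ *$\beta$-smooth on a set* if it is $C^\infty$ with $\|Df-I\|\le\beta$ on a neighborhood of this set.

**Lemma 3** *Let $(\Omega,g)$ have property $P(L,\varepsilon)$, let $f$ be $\beta$-smooth on $\mathbb R^n\setminus\Omega$, and let $\eta>0$. There is a pair $(\Omega^*,g^*)$, $g^*=(f^*,\varphi)$, with property $P(L,9\varepsilon)$ such that:*

*(i) $\operatorname{cl}\Omega^*\subset\Omega$, $g^*=g$ outside $\Omega$, and $|g^*-g|\le\eta$;*

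*(ii) $f^*$ is $(\beta+\eta)$-smooth on $\mathbb R^n\setminus\Omega^*$;*

*(iii) $\Omega^*$ has measure less than $\eta$, and it has an open cover of mesh less than $\eta$ in which no point belongs to three members.*

*Proof* We describe a way of shrinking $\Omega$ and then apply it twice.

*Step 1. Shrinking away from an avoidable set.*

Choose $\sigma\in(0,\varepsilon/10]$ such that $g$ varies by at most $\varepsilon/10$ over distances up to $2\sigma$ in $\operatorname{cl}\Omega$. Fix a finite $\sigma$-dense set $Y\subset Q$. Call a compact set $A$ *avoidable* if there is a nonempty finite set $N\subset\Omega\setminus A$ such that:

(a) each point of $\Omega\setminus A$ is joined to $N$ by a path in $\Omega\setminus A$ shorter than $\sigma$;

(b) for each $(x,y)\in N\times Y$, some path in $\Omega\setminus A$ satisfies (4.1) with $2\varepsilon$ in place of $\varepsilon$.

Let $A$ be avoidable and let $K\subset\Omega\setminus A$ be compact. Cover $K$ and the finitely many paths from (b) by finitely many open balls of diameter less than $\sigma$ whose closures lie in $\Omega\setminus A$. Join their centers to $N$ according to (a). Cover these connecting paths by finitely many further balls of the same kind, centered on the paths.

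Let $\Omega'$ be the union of all these balls. Then $K\subset\Omega'$ and $\operatorname{cl}\Omega'\subset\Omega\setminus A$. Each point of $\Omega'$ is joined to $N$ within $\Omega'$ by a path shorter than $2\sigma$. Appending a path from (b) shows that $(\Omega',g)$ has property $P(L,5\varepsilon/2)$. Consequently, $(\Omega',\tilde g)$ has property $P(L,3\varepsilon)$ for every continuous $\tilde g$ uniformly close enough to $g$.

*Step 2. Removing a skeleton of codimension two.*

Let $U\supset\mathbb R^n\setminus\Omega$ be an open set on which $f$ is $C^\infty$ with $\|Df-I\|\le\beta$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$ with compact support in $\Omega$ that equals $1$ near $\mathbb R^n\setminus U$.

Consider a cubical grid of small mesh $w$. Let $\Sigma$ be its $(n-2)$-skeleton, restricted to a large block of cubes that contains the unit neighborhood of $\Omega$. Apply Thm. 4 to $u=f-\mathrm{id}$ and put $A=H(\Sigma)$. Let $\psi:\mathbb R^n\to[0,1]$ be continuous, equal to $1$ near $A$, and compactly supported in the domain of $v$. Define

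$$\tilde f=f+\chi\psi\,(v-u).$$

Then $\|\tilde f-f\|\le w$, and $\tilde f=f$ near $\mathbb R^n\setminus\Omega$. Near $A$, the function $\tilde f-\mathrm{id}=(1-\chi)u+\chi v$ is smooth, and its derivative has norm at most $\beta+w+w\sup\|D\chi\|$. For small $w$, therefore, $\tilde f$ is $(\beta+\eta)$-smooth outside some compact set $K\subset\Omega\setminus A$.

The set $A$ is a finite union of smooth cells of dimension at most $n-2$. For a fixed point outside $A$, almost every segment issuing from it misses $A$. Thus any path with ends outside $A$ can be moved off $A$ by inserting and slightly displacing intermediate vertices. A free endpoint can be displaced as well. It follows that $A$ is avoidable.

Step 1 now gives a pair $(\Omega',\tilde g)$, $\tilde g=(\tilde f,\varphi)$, with property $P(L,3\varepsilon)$. The function $\tilde f$ is $(\beta+\eta)$-smooth outside $\Omega'$.

The set $H^{-1}(\Omega')$ misses the entire $(n-2)$-skeleton. It is therefore covered by two families of pairwise disjoint open sets. The first consists of the open grid cubes. The second consists of the open double pyramids spanned by a facet and the centers of its two adjacent cubes. For small $w$, their images under $H$ give the cover required in (iii).

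*Step 3. Removing most of the volume.*

We now apply Step 1 to $(\Omega',\tilde g)$, with $3\varepsilon$ in place of $\varepsilon$. Take a finite set $N\subset\Omega'$ of dyadic points such that each point of $\Omega'$ is joined to $N$ by a path shorter than $\sigma'$, where $\sigma'$ is a sufficiently small multiple of $\sigma$. Fix paths satisfying (4.1) for all pairs in $N\times Y$.

Consider a dyadic grid of mesh $w\le\sigma'$. In each closed grid cube contained in $\Omega'$, take a slightly smaller concentric closed cube, called its core. Let $A$ be the union of the cores. For small $w$ and large enough cores, $\Omega'\setminus A$ has measure less than $\eta$.

For small $w$, the set $N$ consists of grid vertices. The fixed paths can then be replaced by nearby staircases along grid edges, of almost the same length. This gives (b).

For (a), take a path shorter than $\sigma'$ from a point of $\Omega'\setminus A$ to $N$. Whenever it meets a core, replace the part between its first and last point in that cube by a path in the cube outside the core, of length at most $3nw$. At most $C_n(1+\sigma'/w)$ cubes are involved. The new length is at most $C_n'\sigma'<\sigma$, where $C_n$ and $C_n'$ depend only on $n$. Hence $A$ is avoidable.

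Using cutoffs supported in the interiors of the cubes, make $\tilde f-\mathrm{id}$ equal, near each core, to its value at the center. Call the resulting function $f^*$. The change tends to zero uniformly with $w$, and $f^*$ is $(\beta+\eta)$-smooth outside a compact subset of $\Omega'\setminus A$. Step 1 gives $\Omega^*$ with all the asserted properties. ∎

## 5 The Limits of the Sufficient Conditions

### 5.1 An exceptional set of dimension one

**Proposition 3** *Let $n\ge3$ and $0<\delta\le\frac12$. There are a continuous function $f:\mathbb R^n\to\mathbb R^n$ and a compact set $E$ of measure zero and topological dimension one such that:*

*(i) $f$ is $C^\infty$ with $\|Df-I\|\le\delta$ on $\mathbb R^n\setminus E$;*

*(ii) $\operatorname{dist}(x,f^{-1}(y))\le9\,\|y-f(x)\|$ for all $x\in\mathbb R^n$ and $y\in[-1,1]^n$, so that $f$ is pseudo-regular at each of its zeros;*

*(iii) $f$ has zeros in $E$, and none of these is isolated.*

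*Proof* Let $m=n+1$. Let $\Omega_0$ be the open ball of radius $\frac12$ around the origin, and put $g_0(x)=(x,0)$. Constant paths show that $(\Omega_0,g_0)$ has property $P(1,2)$. Define

$$\varepsilon_k=2\cdot4^{-k},\qquad \rho_k=8\cdot2^{-k},\qquad L_0=1,\qquad L_{k+1}=L_k\,\frac{2^{k+1}+1}{2^{k+1}-1}. \tag{5.1}$$

Then $\rho_k\ge4\varepsilon_k$, and $L_k$ increases to a limit less than $9$.

Suppose $(\Omega_k,g_k)$ has property $P(L_k,\varepsilon_k)$. Apply Lemma 2 with $\rho=\rho_k$ and $\varepsilon'=\varepsilon_{k+1}/9$. This does not affect smoothness on $\mathbb R^n\setminus\Omega_k$, since the change has compact support in $\Omega_k$. Then apply Lemma 3 with $\eta=2^{-k-1}\delta$. We obtain a pair $(\Omega_{k+1},g_{k+1})$ with property $P(L_{k+1},\varepsilon_{k+1})$.

The changes are summable, so $g_k$ converges uniformly to a continuous function $g=(f,\varphi)$. The set

$$E=\bigcap_k\Omega_k=\bigcap_k\operatorname{cl}\Omega_k$$

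is nonempty and compact. By Lemma 3(iii), it has measure zero and dimension at most one. Since $g=g_k$ outside $\operatorname{cl}\Omega_k$, assertion (i) follows.

For $x\in E$ and $q\in Q$, the endpoints of the paths in (4.1) have a cluster point $x'\in E$. It satisfies

$$g(x')=q,\qquad\|x'-x\|\le9\,|q-g(x)|. \tag{5.2}$$

Taking $q=(y,\varphi(x))$ proves (ii) for $x\in E$. In particular, $f$ has zeros in $E$. If $x$ is one of them, take $q=(0,s)$ with $s\in[-1,1]$ close to, but different from, $\varphi(x)$. Then (5.2) gives other zeros arbitrarily close to $x$. This proves (iii).

For $x\notin E$, lift the segment $[f(x),y]$ by local inverses of $f$, starting at $x$. Since $\|Df^{-1}\|\le2$ outside $E$, the lift is Lipschitz with rank $2$. It either reaches a solution of $f=y$ or converges to a point $e\in E$ with $f(e)$ on the segment. In the second case,

$$\operatorname{dist}(x,f^{-1}(y))\le2\|f(e)-f(x)\|+9\|y-f(e)\|\le9\|y-f(x)\|.$$

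So (ii) holds in both cases. Finally, $E$ is not totally disconnected, by Prop. 1. Its dimension is therefore exactly one. ∎

*Remark 1* For a locally Lipschitz function, the bound $\|Df-I\|\le\frac12$ almost everywhere would already give a Lipschitz inverse. Here the bound holds on an open set of full measure, and pseudo-regularity holds in addition, yet $f$ is not upper regular at its zeros in $E$. By Props. 1 and 3, the least topological dimension of a compact exceptional set that permits a nonisolated pseudo-regular zero is one, for every $n\ge3$.

### 5.2 A derivative at the zero in dimension at least four

**Proposition 4** *For every $n\ge4$ there is a continuous, positively homogeneous function $h:\mathbb R^n\to\mathbb R^n$ that satisfies (2.3) for some $L$ and vanishes on a ray. In particular, $h$ is pseudo-regular at $(0,0)$ and semidifferentiable at $0$, but this zero is not isolated.*

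*Proof* Work first in $\mathbb R^3$, with $m=n$, the open unit ball $\Omega$, and $g_0=0$. Apply only Lemma 2, repeatedly, with the parameters (5.1). As above, the limit is a continuous function $g$ from the closed unit ball $B\subset\mathbb R^3$ to $Q=[-1,1]^n$. It satisfies (5.2) with $B$ in place of $E$.

Write $x=(\xi,\zeta)\in\mathbb R^3\times\mathbb R^{n-3}$ and $t=\|\xi\|+\|\zeta\|$. Define

$$h(x)=t\,g(\xi/t)\quad(x\ne0),\qquad h(0)=0.$$

This function is continuous and positively homogeneous. Since $g$ has a zero $z_0\in B$, the function $h$ vanishes on the ray through any $(z_0,\zeta)$ with $\|\zeta\|=1-\|z_0\|$.

Let $x$ and $y$ be given with $r=|y-h(x)|>0$. Put $z=\xi/t$, or $z=0$ if $x=0$, and put $t'=t+r$. Then $y/t'\in Q$ and

$$|y/t'-g(z)|=|y-h(x)-r\,g(z)|/t'\le2r/t'.$$

By (5.2), some $z'\in B$ satisfies $g(z')=y/t'$ and $\|z'-z\|\le18r/t'$. The point $\xi'=t'z'$ then satisfies $\|\xi'-\xi\|\le19r$ and $\|\xi'\|\le t'$.

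Choose $\zeta'$ with $\|\zeta'\|=t'-\|\xi'\|$ on a ray from the origin that contains $\zeta$. Then $\|\zeta'-\zeta\|\le20r$ and $h(\xi',\zeta')=y$. Thus (2.3) holds with $L=39$. ∎

*Remark 2* Props. 1, 2 and 4 separate the two assertions of Thm. 1 when Lipschitz continuity is replaced by continuity and semiderivatives are used. The second assertion, which supplies condition (CI) for Newton's method, remains true in every dimension. The first remains true exactly for $n\le3$. The examples in Props. 3 and 4 are different functions, and we do not claim that their differentiability properties can be combined in one example.
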